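\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\Prob}{\mathrm{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pt}[1]{\langle #1\rangle}

\title{Which Random Fields on Networks Are Fields of Local Causal States?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The causal states of a time series form a Markov chain. This paper asks which fields occur as the local (light-cone) causal states of a random field on a connected, locally finite network with at least two vertices. When time starts at zero, and the observed field may be real-valued and inhomogeneous, I give a necessary and sufficient condition. For finite-valued fields satisfying a weak positivity assumption, it reduces to a condition on first moments: the field must be \emph{Markov in mean}. On lattices, the same condition decides which stationary, finitely dependent, finite-alphabet fields are state fields, and the observations can then be taken stationary and finite-valued. With at most $n$ states per point, the states form a Markov chain along every time-like path provided their predictive distributions are more than $(n-2)/(n-1)$ apart in total variation. For every $n\geq 3$ this constant is sharp: at that separation, an arbitrary binary field started at time zero can be a pointwise function of the states.
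\end{abstract}

\noindent\textbf{Keywords:} Networks, random fields, causal states, sufficient statistics, Markov properties, secret sharing

\tableofcontents

\section{Introduction}

The causal state of a time series is the minimal sufficient statistic of its past for its future \citep{CY89}. However complicated the series, its states form a Markov process \citep{Knight75,SC01}. For finitely many states nothing more can be said. Every finite irreducible Markov chain is the state process of the series which lists its transitions; this is a case of the equivalence theorem of \citet{TC11}.

\citet{Shalizi03} carried the construction over to random fields on networks, by predicting the future light-cone of each point from its past light-cone. The resulting \emph{local} causal states are used to measure self-organization \citep{SSH04}, to find coherent structures \citep{SHRKM06,RC18} and to forecast \citep{GS12}. They form a random field of their own, and Shalizi asked what structure that field must have. He argued that each state is independent of the states in its past cone given its immediate parents (his Theorem 5), and conjectured that the states form a Markov random field (his Conjecture 1). The first property underlies the forecasting method of \citet{RC20}, and the second is listed by \citet{SHRKM06} among the reasons for using light-cones.

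One could examine such properties one at a time. In this paper I instead solve the inverse problem: given a field $Y$, is there a field $X$ whose local causal states are $Y$? The answer says how far any structure theorem for the states can go. I know of no earlier characterization for a network with more than one vertex.

The answer is easiest to state on a lattice. Call a finite-valued field \emph{Markov in mean} if its values at each point can be labelled by distinct real numbers so that
\begin{equation}\label{eq:intro}
\E[Y(q)\mid Y\text{ on the past cone of }p]=\E[Y(q)\mid Y(p)]
\end{equation}
whenever $q$ is in the future cone of $p$. Every finite-valued state field has this property. Conversely, if time starts at zero and $Y$ satisfies a weak positivity assumption (full support is more than enough), then Equation \ref{eq:intro} makes $Y$ a state field. So, where a time series gives a Markov property for the whole future, a network gives one only for the mean of one observable at one later point.

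This has a quantitative counterpart. If there are at most $n$ states per point, and their predictions are more than $(n-2)/(n-1)$ apart in total variation, then the states are Markov along every time-like path. For $n=2$ the hypothesis is automatic. For $n\geq3$, separation equal to $(n-2)/(n-1)$ already allows the states to encode any binary field started at time zero. The same construction gives, on any network of bounded degree, stationary three-state examples in which no two points within a prescribed distance are conditionally independent given any set of others. In particular, both of the Markov properties proposed by Shalizi fail. The only result of his that I use is the minimal sufficiency of the states.

The proofs combine two devices. The two cones of a point meet the present in that point alone, so a quantity split among simultaneous points can be hidden from both. Using additive secret sharing, the elementary case of the idea of \citet{Blakley79} and \citet{Shamir79}, I control exactly what each cone sees. The future must still distinguish the states, while revealing none of their higher correlations. For this I use weak signals whose joint moments vanish except along chains. Their law is a $\pm1$-valued variant of the measure of \citet{Shearer85}; see also \citet{SS05}. The use of linear spaces of predictions comes from \citet{Jaeger00} and \citet{LSS02}.

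The observed fields in the general theorems are inhomogeneous and have unbounded memory. They are real-valued in general, though on lattices a fixed finite alphabet suffices if $Y$ has one. I obtain stationary realizations only for finitely dependent fields.

Section \ref{sec:prelim} fixes the setting and develops the sharing device. Section \ref{sec:construction} solves the inverse problem when time starts at zero, and Section \ref{sec:stationary} treats stationary fields. Section \ref{sec:markov} establishes the separation threshold and its consequences.

\section{Notation and Preliminaries}\label{sec:prelim}

\subsection{The Graph and Its Light-Cones}

Throughout, the network is a connected, locally finite graph with at least two vertices. Its distance is $d$, and $N[u]$ is the vertex $u$ together with its neighbors. I take the speed of propagation to be 1; an integer speed $c$ is handled by joining vertices at distance at most $c$. ``The lattice'' means $\Z^\nu$, $\nu\geq1$, with nearest-neighbor edges. Time runs over $\N=\{0,1,\dots\}$ or over $\Z$.

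A \emph{point} is a pair $p=\pt{v,t}$. Write $t(p)=t$ and $p+j=\pt{v,t+j}$. For $q=\pt{u,s}$, write $p\preceq q$ if $d(u,v)\leq s-t$, and $p\prec q$ if also $p\neq q$. The past and future cones are
\[
J^-(p)=\{r: r\preceq p\},\qquad J^+(p)=\{r:p\prec r\}.
\]
As in \citet{Shalizi03}, a point belongs to its past cone and not to its future cone. A \emph{time-like path} is a sequence $p_1\prec p_2\prec\cdots$. By connectedness, any finite set of points lies in $J^-(p+m)$ for all large $m$.

We need one more transitive relation: $p\sqsubseteq q$ means $J^+(q)\subseteq J^+(p)$. Clearly
\begin{equation}\label{eq:orders}
p\preceq q\ \Rightarrow\ p\sqsubseteq q\ \Rightarrow\ p\prec q+1\ \Rightarrow\ t(p)\leq t(q).
\end{equation}
The graph has \emph{no dead ends} if, for all vertices $u$ and $v$, some neighbor $w$ of $u$ has $d(v,w)=d(v,u)+1$. The lattice and trees without leaves are examples. On such graphs $\sqsubseteq$ and $\preceq$ coincide, because $\pt{w,s+1}\in J^+(p)$ forces $d(u,v)\leq s-t$.

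A \emph{field} attaches to each point a random variable with values in a standard Borel space. It is \emph{finite-valued} if each variable takes finitely many values, and has a \emph{finite alphabet} if one finite set serves for all points. It is \emph{stationary} if its law is invariant under time shifts. It is \emph{$k$-dependent} if, for every $t$, its values up to time $t$ are independent of its values after time $t+k$, and \emph{finitely dependent} if this holds for some $k\geq1$.

A field is \emph{local} if, given its values before time $t$, its values at time $t$ are independent, each with a law depending only on its own past cone. It has \emph{finite memory} if only a bounded number of time steps of that cone matter. Local fields have no hidden variables and respect the speed limit. Probabilistic cellular automata with independent initial values are examples.

\subsection{Local Causal States}

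Let $L^-(p)$ and $L^+(p)$ be the configurations of a field $X$ on $J^-(p)$ and $J^+(p)$. I identify the local causal state with its predictive distribution,
\[
S(p)=\Prob\bigl(L^+(p)\in\cdot\mid L^-(p)\bigr).
\]
Up to null sets, which I ignore from now on, $\sigma(S(p))$ is generated by the linear space of predictions
\[
\Pi_p=\bigl\{\E[h\mid L^-(p)] : h\text{ a bounded function of }L^+(p)\bigr\}.
\]

\begin{definition}[Realization]
A field $X$ \emph{realizes} a field $Y$, defined on the same probability space, if $\sigma(Y(p))=\sigma(S(p))$ for every $p$. A field is a \emph{state field} if some field with its law is realized by some $X$.
\end{definition}

Thus $Y$ is $S$ with the states renamed. Write $\Y_p=\sigma(Y(r):r\preceq p)$. If $X$ realizes $Y$, then $\sigma(S(p))\subseteq\Y_p\subseteq\sigma(L^-(p))$, and so
\begin{equation}\label{eq:basic}
\E[h\mid\Y_p]=\E[h\mid L^-(p)]\in\Pi_p
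\end{equation}
for every bounded function $h$ of $L^+(p)$.

A realization has \emph{finite depth} if, for some $m$, cones truncated at $m$ or more time steps give the same states as the full cones. This is the assumption made by the reconstruction algorithm of \citet[Section 5]{Shalizi03}.

\subsection{Sharing Secrets in Space-Time}

Call a finite set of points $D$ a \emph{frame} if it has two properties.
\begin{enumerate}
\item It has a \emph{top}, a point $z\in D$ with $D\subseteq J^-(z)$.
\item If $D\subseteq J^-(p)\cup J^+(p)$, then $D\subseteq J^-(p)$ or $D\subseteq J^+(p)$.
\end{enumerate}
A frame lies in $J^-(p)$ exactly when its top does. Single points are frames.

Take countably many random variables $Z_a$, the \emph{secrets}, each with a frame $D_a$. Regard each secret as an element of a finite cyclic group or, through a Borel injection, of the circle group. To \emph{share} $Z_a$ over $D_a$, put a uniform group element (a \emph{key}) at each point of $D_a$ other than the top, and at the top put $Z_a$ minus the sum of these keys. All keys are independent of each other and of the secrets. Let $X(r)$ be the list of all shares put at $r$. Let $Z^-(p)$ and $Z^+(p)$ be the families of secrets whose frames lie in $J^-(p)$ and $J^+(p)$ respectively.

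\begin{lemma}[Sharing]\label{lem:sharing}
The local causal state of $X$ at $p$ is equivalent to $\Prob(Z^+(p)\in\cdot\mid Z^-(p))$, and this correspondence preserves total variation distances.

Moreover, let $\widehat Z(z)$ list the secrets whose frames have top $z$. If the field $\widehat Z$ is local, so is $X$. If $\widehat Z$ also has finite memory and the frames have bounded duration, then $X$ has finite memory.
\end{lemma}

\begin{proof}
Given all the secrets, the share vectors of different secrets are independent, and each is uniform subject to its sum. Hence any collection of shares which omits at least one share of every secret is independent uniform noise, independent of the secrets.

The configuration $L^\pm(p)$ is in bijection with $(Z^\pm(p),K^\pm)$, where $K^\pm$ consists of all shares in $J^\pm(p)$ except the top shares of $Z^\pm(p)$. A secret in neither $Z^-(p)$ nor $Z^+(p)$ has a share outside both cones, by the second property of frames. So $(K^-,K^+)$ omits a share of every secret. The law of $L^+(p)$ given $L^-(p)$ is therefore the product of the law of $Z^+(p)$ given $Z^-(p)$ and a fixed uniform measure.

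For the second part, the values of $X$ before time $t$ amount to the values of $\widehat Z$ and the keys before time $t$. The keys carry no information about the secrets. Finally, $X(z)$ is a function of $\widehat Z(z)$, of fresh keys at $z$, and of keys at points $r\prec z$, while each $\widehat Z(r)$ with $r\prec z$ can be read from $X$ on $J^-(r)$.
\end{proof}

The frames we need are the following. For $q=\pt{u,s}$ and $m\geq2$, the \emph{column} above $q$ is
\[
C(q,m)=\bigl(N[u]\times\{s+1,\dots,s+m-1\}\bigr)\cup\{q+m\}.
\]
When time is $\N$, the \emph{grounded column} below $q$ is
\[
C_0(q)=\bigl(N[u]\times\{0,\dots,s-1\}\bigr)\cup\{q\}.
\]
On the lattice, with $e_1$ the first unit vector and $j\geq1$, the \emph{wedge} below $q$ is
\[
\Lambda(q,j)=\{q,\ \pt{u-je_1,s-j},\ \pt{u+je_1,s-j}\}.
\]

\begin{lemma}[Frames]\label{lem:frames}
These sets are frames, with tops $q+m$, $q$ and $q$ respectively. For $p=\pt{v,t}$:
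\begin{enumerate}
\item $C(q,m)\subseteq J^+(p)$ if and only if $p\sqsubseteq q$;
\item $C_0(q)$ is never contained in $J^+(p)$;
\item $\Lambda(q,j)\subseteq J^+(p)$ if and only if $d(u,v)\leq s-2j-t$.
\end{enumerate}
\end{lemma}

\begin{proof}
The union of the two cones of $p$ contains only one point at time $t$, while $N[u]$ has at least two elements. If a column of either kind lies in this union, $t$ is therefore not the time of one of its full layers. So $t$ precedes the whole column or is at least the time of its top, and the column lies in one cone.

Both $J^+(q)$ and $C(q,m)$ contain the layer $N[u]\times\{s+1\}$, and all their other points lie in future cones of points of that layer. So each is contained in $J^+(p)$ exactly when the layer is. This proves (1). Statement (2) holds because $C_0(q)$ has a point at time 0.

On the lattice, $\max_\pm d(v,u\pm je_1)=d(v,u)+j$. Hence the two lower points of the wedge both lie in $J^-(p)$ exactly when $q\preceq p$. They both lie in $J^+(p)$ exactly when $d(u,v)\leq s-2j-t$, and then so does $q$. Being simultaneous, they cannot lie one in each cone.
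\end{proof}

\section{Construction of Fields with Prescribed States}\label{sec:construction}

In this section time is $\N$, except where I say otherwise.

\subsection{A General Criterion}

A \emph{probe} of a field $Y$ is a triple $(q,r,\beta)$, where $q\prec r$ and $\beta$ is a bounded $\Y_r$-measurable random variable. It represents an experiment which starts just after $q$, is over by $r$, and has mean outcome $\beta$.

\begin{theorem}[Realization Criterion]\label{thm:criterion}
A field $Y$, with time $\N$, is a state field if and only if there are linear spaces $F_p$ of bounded functions of $Y(p)$, each containing the constants, and countably many probes $(q_i,r_i,\beta_i)$, such that
\begin{enumerate}
\item[(a)] for every $q$, the variables $\E[\beta_i\mid\Y_q]$ with $q_i=q$ generate $\sigma(Y(q))$;
\item[(b)] $\E[\beta_i\,g\mid\Y_p]\in F_p$ whenever $p\sqsubseteq q_i$ and $g\in F_{r_i}$.
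\end{enumerate}
In that case $Y$ is realized by a real-valued field, which is local if $Y$ is. On the lattice, if each $Y(p)$ takes at most $n$ values, an alphabet of size $2n^5$ can replace the reals.
\end{theorem}

\begin{proof}
``Only if'': let $X$ realize $Y$, and take $F_p=\Pi_p$. For each $q$, choose a countable family of events, closed under intersection and generating $\sigma(L^+(q))$, each of which involves finitely many points. For the indicator $h$ of such an event, choose $r\succ q$ so that $h$ is a function of $L^-(r)$, and form the probe $(q,r,\beta)$ with $\beta=\E[h\mid\Y_r]$.

Let $p\sqsubseteq q$, so that $p\prec r$, and let $g=\E[h'\mid L^-(r)]$ with $h'$ a bounded function of $L^+(r)$. Since $g$ is $\Y_r$-measurable and $h$ is a function of $L^-(r)$,
\[
\E[\beta g\mid\Y_p]=\E[hg\mid\Y_p]=\E[hh'\mid\Y_p].
\]
Now $hh'$ is a function of $L^+(p)$, so Equation \ref{eq:basic} gives (b). Taking $h'=1$ and $p=q$ gives $\E[\beta\mid\Y_q]=\E[h\mid L^-(q)]$, and so (a).

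``If'': we attach a random sign to each probe, share the signs and the field $Y$, and compute the states.

\emph{The signs.} Number the probes $1,2,\dots$, and rescale them so that $|\beta_i|\leq2^{-i-1}$. Write $i\lhd j$ if $r_i\sqsubseteq q_j$. This relation is transitive because $q_j\sqsubseteq r_j$, and irreflexive because $t(r_i)>t(q_i)$. A \emph{chain} is a finite set of indices, possibly empty, totally ordered by $\lhd$. A set used as a subscript denotes a product, as in $\beta_Q=\prod_{i\in Q}\beta_i$. For $x\in\{-1,1\}^m$ put
\[
\rho_m(x)=\sum_{\text{chains }Q\subseteq\{1,\dots,m\}}\beta_Q\,x_Q .
\]
Then $|\rho_m-1|\leq\prod_i(1+|\beta_i|)-1\leq e^{1/2}-1$, so $\rho_m>0$. Averaging $\rho_m$ over $x_m$ gives $\rho_{m-1}$, and $\rho_0=1$. We may therefore draw signs $\chi_1,\chi_2,\dots$ so that, given $Y$, the first $m$ have the distribution $2^{-m}\rho_m$. For finite $Q$,
\begin{equation}\label{eq:moments}
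\E[\chi_Q\mid Y]=\begin{cases}\beta_Q&\text{if $Q$ is a chain,}\\0&\text{otherwise.}\end{cases}
\end{equation}

\emph{The field.} Choose $m_i\geq2$ successively, so large that the points $z_i=q_i+m_i$ satisfy $r_i\prec z_i$ and $z_1\prec z_2\prec\cdots$. Share $\chi_i$ over $C(q_i,m_i)$, and share each $Y(q)$ over $C_0(q)$. Each $X(r)$ is a countable list of shares, and can be coded by one real number.

\emph{The states.} Fix $p$, and set
\[
A=\{i:z_i\preceq p\},\qquad B=\{j:p\sqsubseteq q_j\}.
\]
By Lemma \ref{lem:frames}, $Z^-(p)$ consists of $Y$ on $J^-(p)$ and the signs indexed by $A$, while $Z^+(p)$ consists only of the signs indexed by $B$.

If $i\in A$ and $j\in B$, then $r_i\preceq p\sqsubseteq q_j$. So $i\lhd j$, and $\beta_i$ is $\Y_p$-measurable. Consequently, for finite $Q'\subseteq A$ and $Q\subseteq B$, the disjoint union $Q'\cup Q$ is a chain exactly when both parts are. If they are, Equation \ref{eq:moments} gives, for bounded $\Y_p$-measurable $f$,
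\[
\E[f\chi_{Q'}\chi_Q]=\E[f\beta_{Q'}\beta_Q]
=\E\bigl[f\beta_{Q'}\E[\beta_Q\mid\Y_p]\bigr]
=\E\bigl[f\chi_{Q'}\E[\beta_Q\mid\Y_p]\bigr].
\]
If $Q'$ is not a chain, the first and last expressions both vanish. If $Q$ is not a chain, the first vanishes. Hence
\begin{equation}\label{eq:prediction}
\E[\chi_Q\mid Z^-(p)]=\begin{cases}\E[\beta_Q\mid\Y_p]&\text{if $Q$ is a chain,}\\0&\text{otherwise.}\end{cases}
\end{equation}

I claim that $\E[\beta_Q\mid\Y_p]\in F_p$ for every chain $Q$ and every $p$ such that $p\sqsubseteq q_j$ for all $j\in Q$. This is clear for the empty chain. Otherwise let $i$ be the $\lhd$-least element of $Q$. By induction on the size of the chain, $g=\E[\beta_{Q\setminus\{i\}}\mid\Y_{r_i}]$ belongs to $F_{r_i}$. Since $p\prec r_i$,
\[
\E[\beta_Q\mid\Y_p]=\E[\beta_i\,g\mid\Y_p],
\]
which belongs to $F_p$ by (b).

The moments in Equation \ref{eq:prediction} determine the conditional law of $Z^+(p)$. By Lemma \ref{lem:sharing} and the claim, $S(p)$ is a function of $Y(p)$. Taking $Q=\{i\}$ with $q_i=p$ and using (a), $Y(p)$ is a function of $S(p)$. So $X$ realizes $Y$.

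\emph{Locality.} Given $Y$ and the earlier signs, $\chi_m$ has the distribution $\rho_m/(2\rho_{m-1})$. This involves only secrets whose tops are $\prec z_m$. So the signs can be drawn as time proceeds without affecting the evolution of $Y$. If $Y$ is local, then so is $\widehat Z$, and Lemma \ref{lem:sharing} applies.

\emph{Finite alphabets.} On the lattice, replace the columns by wedges. For $q$ at time $s\geq1$, share $Y(q)$ over $\Lambda(q,\lfloor s/2\rfloor+1)$, which lies in no future cone; at time 0 use $\{q\}$. The lower points of this wedge have time $\lceil s/2\rceil-1$. So each point is a lower point of four such frames, and the top of one. Take $m_i=2j_i$ even and share $\chi_i$ over $\Lambda(z_i,j_i)$, with the $j_i$ growing so fast that these wedges are disjoint. By Lemma \ref{lem:frames}, the families $Z^\pm(p)$ are unchanged. Each point now holds five shares in $\Z/n\Z$ and at most one in $\Z/2\Z$.
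\end{proof}

\subsection{The Markov Property in Mean}

For finite-valued fields, the probes can nearly always be eliminated.

\begin{definition}[Markov in Mean]\label{def:mean}
A finite-valued field $Y$ is \emph{Markov in mean} if for every $q$ there is a bounded function $b_q$ of the field such that $\E[b_q\mid\Y_p]$ is a function of $Y(p)$ for every $p\sqsubseteq q$, and is a one-to-one function of $Y(q)$ for $p=q$.
\end{definition}

Writing $\E[b_q\mid\Y_q]=\varphi_q(Y(q))$, we obtain one-to-one real labellings $\varphi_q$ with
\begin{equation}\label{eq:mean}
\E[\varphi_q(Y(q))\mid\Y_p]=\E[\varphi_q(Y(q))\mid Y(p)]\qquad\text{for all }p\prec q.
\end{equation}
On a graph without dead ends, the existence of such labellings is equivalent to Definition \ref{def:mean}, as one sees by taking $b_q=\varphi_q(Y(q))$. This is the form quoted in the introduction.

\begin{proposition}\label{prop:necessary}
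Whether time is $\N$ or $\Z$, every finite-valued state field is Markov in mean.
\end{proposition}

\begin{proof}
The space $\Pi_q$ separates the values of $Y(q)$. Its elements which fail to separate a given pair form a proper subspace, and a real vector space is not a finite union of proper subspaces. So $\E[h\mid L^-(q)]$ is one-to-one in $Y(q)$ for some bounded function $h$ of $L^+(q)$. Put $b_q=\E[h\mid Y]$. For $p\sqsubseteq q$, $h$ is a function of $L^+(p)$, and Equation \ref{eq:basic} applies.
\end{proof}

\begin{definition}[Confluence]
A finite-valued field is \emph{confluent} if for every $q$ there are a point $r\succeq q$ and a value $y$ such that $\Prob(Y(r)=y\mid\Y_q)>0$ almost surely.
\end{definition}

That is, some single later outcome is possible after all of the pasts at $q$. Fields of full support are confluent, as are finitely dependent fields and fields which are deterministic after some time.

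\begin{theorem}[Classification of State Fields]\label{thm:classification}
A confluent finite-valued field, with time $\N$, is a state field if and only if it is Markov in mean. The statements about locality and alphabets in Theorem \ref{thm:criterion} apply to it.
\end{theorem}

\begin{proof}
Necessity is Proposition \ref{prop:necessary}. For sufficiency, let $F_p$ be the space of all functions of $Y(p)$. By Equation \ref{eq:orders}, $\Y_p\subseteq\Y_{q+1}$ whenever $p\sqsubseteq q$, so we may replace $b_q$ by $\E[b_q\mid\Y_{q+1}]$. Apply confluence at $q+1$ to obtain $r$ and $y$, and use the probe $(q,r,\beta)$ with
\[
\beta=b_q\,\frac{\one\{Y(r)=y\}}{\Prob(Y(r)=y\mid\Y_{q+1})}.
\]
It is bounded because $\Y_{q+1}$ is a finite $\sigma$-algebra. For any function $g$,
\[
\E[\beta\,g(Y(r))\mid\Y_{q+1}]=g(y)\,b_q .
\]
Conditioning further on $\Y_p$ gives (b). Taking $g=1$ and $p=q$ gives (a).
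\end{proof}

Over a finite time horizon, no positivity assumption is needed.

\begin{corollary}[Finite Horizons]
A finite-valued field on the times $0,\dots,T$ is the initial segment of a state field if and only if it satisfies Definition \ref{def:mean} at all its points.
\end{corollary}

\begin{proof}
For necessity, repeat the proof of Proposition \ref{prop:necessary}, conditioning $h$ on the segment only; $p\sqsubseteq q$ implies $t(p)\leq T$. For sufficiency, extend the field by a constant, and take $b_q=0$ after time $T$. The extension is confluent and Markov in mean.
\end{proof}

\subsection{The Role of the Hypotheses}

\begin{example}[A Markov field which is not a state field]
At each vertex run an independent, symmetric $\pm1$-valued Markov chain, started uniformly, with one-step correlation $\lambda\in(0,1)$. For neighbors $u,v$ and $t\geq1$,
\[
\E\bigl[Y(\pt{u,t+1})\mid\Y_{\pt{v,t}}\bigr]=\lambda^2\,Y(\pt{u,t-1}),
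\]
which is not a function of $Y(\pt{v,t})$. Every one-to-one labelling of two values is affine, so Equation \ref{eq:mean} fails.
\end{example}

\begin{example}[Dead ends matter]
Let the graph be a single edge $\{u,v\}$. Let the two values at time 0 be independent fair signs, let the value at $q=\pt{u,1}$ be their product, and let all other values be 0. This field is confluent and satisfies Equation \ref{eq:mean}. But $p=\pt{v,1}$ has $p\sqsubseteq q$ and $\Y_p=\Y_q$, with $Y(p)$ constant and $Y(q)$ not. So no $b_q$ exists, and $Y$ is not a state field.
\end{example}

\begin{example}[Confluence cannot be dropped]
Let $M$ be uniform on $\{-1,0,1\}$. At every vertex let $Y$ equal $|M|$ at time 0, zero at time 1, and $M$ afterwards. This is Markov in mean, with $b_q=Y(q)$. Suppose $X$ realizes it, and fix $q$ at time 2.

Predictions of functions of finitely many points already separate the states. So some such function $h$ of $L^+(q)$ has $\E[h\mid L^-(q)]=f(M)$ with $f$ one-to-one. Choose $r\succ q$ so that $h$ is a function of $L^-(r)$, and a function $h'$ of $L^+(r)$ with $\E[h'\mid L^-(r)]=g(M)$ and $g$ one-to-one. Since $M$ is a function of $L^-(q)$, predicting $h'$ and $hh'$ shows that $g(M)$ and $f(M)g(M)$ lie in $\Pi_q$.

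The functions $1,f,g,fg$ span all functions on three points: either $1,f,g$ are independent, or $g$ is affine in $f$ and the span contains $f^2$. Thus $|M|\in\Pi_q$. As $|M|$ is a function of $L^-(q-1)$, it also belongs to $\Pi_{q-1}$. This contradicts the constancy of $Y(q-1)$.
\end{example}

\section{Stationary Realizations}\label{sec:stationary}

Grounded columns keep $Y$ out of every future cone. That is impossible at finite depth, where a future cone reveals all the states lying deep inside it. For finitely dependent fields this disclosure is harmless, and the classification survives.

\begin{theorem}[Stationary Classification]\label{thm:stationary}
Let time be $\Z$, and let the graph have bounded degree and no dead ends. A stationary, $k$-dependent, finite-alphabet field $Y$ is a state field if and only if it is Markov in mean.

In that case it is realized at depth $5k+1$ by a finite-alphabet field $X$, with $(X,Y)$ stationary. If $Y$ is local with finite memory, or is translation-invariant on the lattice, then $X$ can be taken to be so too.
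\end{theorem}

\begin{proof}
Necessity is Proposition \ref{prop:necessary}. For sufficiency, choose labellings satisfying Equation \ref{eq:mean} for the points $q$ at time 0, scale them into $[-1,1]$, and use them at all times. In the translation-invariant case, use one labelling everywhere. Abbreviate $\varphi_q(Y(q))$ to $\phi(q)$.

Let $\mu(r)$ be independent fair bits, the \emph{marks}, independent of $Y$. For $q=\pt{u,s}$, consider the box
\[
R(q)=\{\pt{w,s'}: d(u,w)\leq3k,\ \ s+1\leq s'\leq s+2k+1\}.
\]
All its points are $\prec q+5k+1$. Let $a(q)=1$ if $q+k+1$ has mark 1 and the rest of $R(q)$ has mark 0, and let $a(q)=0$ otherwise. If $q$ and $q'$ are distinct, within $3k$ in space and within $k$ in time, then $q'+k+1\in R(q)$, and so
\begin{equation}\label{eq:exclusion}
a(q)\,a(q')=0.
\end{equation}

Given $Y$ and the marks, draw independent signs $\chi(q)$ with means $a(q)\phi(q)$. Share $\mu(q)$ over $\{q\}$, $\chi(q)$ over $C(q,5k+1)$, and $Y(q)$ over $C(q-2k-1,2k+1)$. Each point lies in boundedly many frames, so $X$ has a finite alphabet. The construction commutes with the relevant shifts. The mean of $\chi(q)$ depends only on secrets whose tops precede its own by a bounded time, so the claim about locality follows from Lemma \ref{lem:sharing}.

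Fix $p=\pt{v,t}$, and let $\mathcal G$ be generated by $Y$ and the marks on $J^-(p)$. The family $Z^-(p)$ consists of these variables and the signs $\chi(q)$ with $q+5k+1\preceq p$. The family $Z^+(p)$ consists of marks after time $t$, values of $Y$ after time $t+2k$, and the signs $\chi(q)$ with $q\succeq p$. It is therefore enough to predict products $KH\chi_Q$, where $K$ is a bounded function of the marks after time $t$, $H$ is a bounded function of $Y$ after time $t+2k$, and $Q$ is a finite set of points $q\succeq p$.

Given $Y$ and the marks, the signs in $Z^-(p)$ are independent of $\chi_Q$, with $\mathcal G$-measurable means. They can thus be dropped from the conditioning. Also, $Ka_Q$ involves only marks after time $t$. Hence
\begin{equation}\label{eq:factor}
\E[KH\chi_Q\mid Z^-(p)]=\E[KH\,a_Q\,\phi_Q\mid\mathcal G]
=\E[Ka_Q]\;\E[H\phi_Q\mid\Y_p].
\end{equation}

If $Q$ has no point at or before time $t+k$, the last factor is constant, by $k$-dependence. Otherwise let $q$ be an earliest point of $Q$, at time $s\in[t,t+k]$. Another point of $Q$ at a time $s'\leq s+k$ would be within distance $(s-t)+(s'-t)\leq3k$ of $q$ in space, and then $a_Q=0$ by Equation \ref{eq:exclusion}. So we may suppose that the rest of $Q$ lies after time $s+k$. The function $H$ also involves only times after $s+k$. By $k$-dependence again,
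\[
\E[H\phi_Q\mid\Y_p]=\E\bigl[H\phi_{Q\setminus\{q\}}\bigr]\;\E[\phi(q)\mid\Y_p].
\]
This is a function of $Y(p)$, trivially if $q=p$ and by Equation \ref{eq:mean} otherwise. Thus $S(p)$ is a function of $Y(p)$.

Conversely, Equation \ref{eq:factor} gives $\E[\chi(p)\mid Z^-(p)]=2^{-|R(p)|}\phi(p)$, which determines $Y(p)$. Finally, $Y(p)$ can be read from the past cone truncated at $2k$ steps, and $\chi(p)$ from the future cone truncated at $5k+1$ steps. So these truncated cones, and all deeper ones, give the same states.
\end{proof}

\begin{example}[Some assumption on memory is needed]
Draw $\theta$ uniformly from $(0,1)$. Given $\theta$, let the $Y(p)$ be independent, equal to $+1$ or $-1$ with probability $\theta/2$ each, and to 0 otherwise. This field is stationary, has full support, and is Markov in mean. Suppose $X$ realizes it, with $(X,Y)$ stationary. Averaging $|Y(p-j)|$ over $j$ shows that $\theta$ is a function of $L^-(p)$. For any $\delta>0$, $|Y(p)|$ is within $\delta$ in $L^1$ of a function of finitely many values of $X$, whose late time-shifts are functions of $L^+(p)$. Averaging these shifts, and letting $\delta\to0$, shows that $\theta$ is a function of $L^+(p)$ too. Then $\theta\in\Pi_p$, which is impossible with three states.
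\end{example}

\section{Markov Properties of the Field of States}\label{sec:markov}

\subsection{Well-Separated States}

Equation \ref{eq:mean} controls the mean of one function of the state. If the states make sufficiently different predictions, all functions are controlled. I normalize total variation distance to lie between 0 and 1.

\begin{theorem}[Markov Property along Paths]\label{thm:separated}
Let time be $\N$ or $\Z$, and let $n\geq2$. Suppose that at each point a field has at most $n$ local causal states, any two of which are more than $(n-2)/(n-1)$ apart in total variation. Then, for all $p\prec q$, $S(q)$ is independent of $L^-(p)$ given $S(p)$. In particular, the states form a Markov chain along every time-like path.
\end{theorem}

\begin{proof}
Let $m_1,\dots,m_l$, with $l\leq n$, be the densities of the predictive distributions at $q$ with respect to a common measure. Suppose they are linearly dependent. Dividing a linear relation by a coefficient of largest modulus, and renumbering, gives $m_1\leq\sum_{j>1}m_j$. It follows that $m_1\leq\sum_{j>1}\min(m_1,m_j)$. The integral of each minimum is one minus a total variation distance, so it is less than $1/(n-1)$. Integration gives $1<1$.

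The distributions are therefore linearly independent, and $\Pi_q$ contains every function of $S(q)$. For each state $y$, choose a bounded function $h$ of $L^+(q)$ with $\E[h\mid L^-(q)]=\one\{S(q)=y\}$. Then
\[
\Prob(S(q)=y\mid L^-(p))=\E[h\mid L^-(p)]\in\Pi_p,
\]
a function of $S(p)$. The states which precede $p$ on a time-like path are functions of $L^-(p)$, and the last assertion follows.
\end{proof}

\begin{corollary}[Two States]
A field with at most two local causal states at each point has states which form a Markov chain along every time-like path.
\end{corollary}

\begin{proof}
Distinct distributions are at positive distance.
\end{proof}

Even with two states, this does not extend to conditioning on several points at once.

\begin{example}[Two states need not be screened off by their parents]
On the lattice $\Z$, with time $\N$, let the values of $Y$ at times 0 and 1 be independent fair signs. Afterwards put
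\[
Y(\pt{u,s})=Y(\pt{u-2,s-2})\;Y(\pt{u+2,s-2})\;\varepsilon(\pt{u,s}),
\]
where the $\varepsilon$ are further independent signs with mean $1/2$. This field is local and has full support. If $q$ has time $s\geq2$, then $Y(q)$ is a product of $\varepsilon$'s and initial signs. The signs at the two lower points of $\Lambda(q,2\lfloor s/2\rfloor)$ each occur once in this product. For $p\prec q$, one of these two points is outside $J^-(p)$, by the proof of Lemma \ref{lem:frames}. Flipping its sign reverses $Y(q)$ and leaves $Y$ unchanged on $J^-(p)$. So $\E[Y(q)\mid\Y_p]=0$, and this also holds for $s=1$.

By Theorem \ref{thm:classification}, $Y$ is the state field of a local, finite-alphabet field. Its values at even and at odd times are independent. So conditioning on the parents of $q$, which lie at time $s-1$, does not remove the dependence of $Y(q)$ on the states at time $s-2$.
\end{example}

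\subsection{Universality at the Threshold}

If the strict inequality in Theorem \ref{thm:separated} is relaxed to a weak one, the states can carry an arbitrary field.

\begin{theorem}[Universality]\label{thm:universal}
Let $n\geq3$, let $W$ be a $\{0,1\}$-valued field, and put $Y(p)=W(p)\eta(p)$, where the $\eta(p)$ are uniform on $\{1,\dots,n-1\}$ and independent of each other and of $W$. In each of the following cases, $Y$ is realized by a field $X$ whose states at each point are pairwise at least $(n-2)/(n-1)$ apart.
\begin{enumerate}
\item Time is $\N$, and $W$ is arbitrary. Here $X$ is local if $W$ is, and on the lattice it can be given a finite alphabet.
\item Time is $\Z$, the graph has bounded degree, and $W(p)$ is a fixed function of $U(p)$ for some stationary, finitely dependent, finite-alphabet field $U$. Here $X$ is stationary, with finite alphabet and finite depth. It is local with finite memory if $U$ is.
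\end{enumerate}
\end{theorem}

\begin{proof}
In case (1), share $Y(q)$ over $C_0(q)$ and $\eta(q)$ over $C(q,2)$. Fix $p$ at time $t$. Then $Z^-(p)$ consists of $Y$ on $J^-(p)$ and the $\eta(q)$ with $q+2\preceq p$. The family $Z^+(p)$ consists of the $\eta(q)$ with $p\sqsubseteq q$. These points have $t(q)\geq t$, so none but $p$ lies in $J^-(p)$. Hence the members of $Z^+(p)$ other than $\eta(p)$ are jointly independent of $(Z^-(p),\eta(p))$.

Given $Z^-(p)$, the variable $\eta(p)$ equals $Y(p)$ if $Y(p)\neq0$, and is uniform otherwise. Two of these point masses are at distance 1, and each is at distance $(n-2)/(n-1)>0$ from the uniform law. Lemma \ref{lem:sharing} now shows that $X$ realizes $Y$ with the stated separation. On the lattice, use the wedges of Theorem \ref{thm:criterion} for $Y$ and the wedge $\Lambda(q+2,1)$ for $\eta(q)$. Each point then holds at most eight shares.

In case (2), let $U$ be $k$-dependent. Share the pair $(U(q),Y(q))$ over $C(q-k-1,k+1)$, and $\eta(q)$ over $C(q,2)$. Now $(Z^-(p),\eta(p))$ is a function of $U$ up to time $t$ and of $\eta$ on $J^-(p)$. The rest of $Z^+(p)$ is a function of $U$ after time $t+k$ and of $\eta$ off $J^-(p)$. These are again independent, and the conditional law of $\eta(p)$ is as before. The frames have bounded size and duration, which gives the finite alphabet and the finite depth.

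For locality, note that $Y$ is local when $W$ is, and $(U,Y)$ is local with finite memory when $U$ is. Given these fields, the $\eta(q)$ are independent, each with a law depending only on $Y(q)$. So $\eta(q)$ can be drawn at $q+2$, and Lemma \ref{lem:sharing} applies.
\end{proof}

\begin{corollary}[Sharpness of the Threshold]
Let $n\geq3$. Every network of bounded degree carries a stationary, finite-alphabet field with $n$ states at each point, of finite depth and pairwise at least $(n-2)/(n-1)$ apart, such that the sequence of states at a vertex is not a function of any finite homogeneous Markov chain. In particular it is not Markov of any order.
\end{corollary}

\begin{proof}
Use the descent process, a standard 1-dependent sequence \citep[see][]{BDF10}. With $\zeta(p)$ independent and uniform on $[0,1]$, put $U(p)=W(p)=\one\{\zeta(p)<\zeta(p-1)\}$, and apply case (2) of the theorem. The probability of $m$ consecutive nonzero states at a vertex is $1/(m+1)!$. For a function of a finite chain, these probabilities are linear in the powers of a finite matrix, so their generating function is rational. Here it is $(e^x-1)/x$.
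\end{proof}

\subsection{Failure of Conditional Independence}

The last consequence excludes, all at once, every general statement that some states screen off one given state from another. Call two distinct points \emph{$\ell$-near} if they are within $\ell$ in both space and time.

\begin{corollary}[No Screening]\label{cor:screening}
Let $\ell\geq1$. Every network of bounded degree carries a stationary, finite-alphabet field, local with finite memory, which has three states at each point, has finite depth, and has the following property. If $p$ and $q$ are $\ell$-near, and $\Gamma$ is any set of other points, finite or infinite, then $S(p)$ and $S(q)$ are not independent given the states on $\Gamma$.
\end{corollary}

\begin{proof}
Attach an independent fair bit $\xi(p,r)\in\{0,1\}$ to each ordered pair of $\ell$-near points, and put
\[
W(p)=\prod_{r\ \ell\text{-near }p}\xi(p,r)\,\xi(r,p).
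\]
Store $\xi(p,r)$ at the point $p-2\ell$, which is $\prec$ both $p$ and $r$. Let $U(z)$ consist of $W(z)$ and the bits stored at $z$. This field is stationary, $3\ell$-dependent, and local with finite memory, and it has a finite alphabet. Apply case (2) of Theorem \ref{thm:universal} with $n=3$.

Let $\Omega_0$ be the event that $W=1$ at each of the finitely many points of $\Gamma$ which are $\ell$-near $p$ or $q$. It has positive probability and is determined by the states on $\Gamma$. On $\Omega_0$, the values $W(p)$ and $W(q)$ equal the products $W'(p)$ and $W'(q)$ obtained by omitting all pairs with an end in $\Gamma$. The pair $(W'(p),W'(q))$ is independent of the states on $\Gamma$. Its two members share exactly the bits $\xi(p,q)$ and $\xi(q,p)$, so
\[
\E[W'(p)W'(q)]=4\,\E[W'(p)]\,\E[W'(q)]>0.
\]
Hence, on $\Omega_0$, $W(p)$ and $W(q)$ have positive conditional covariance given the states on $\Gamma$. They are functions of $S(p)$ and $S(q)$ respectively.
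\end{proof}

Taking $\ell=2$, $q=p-2$, and $\Gamma$ the parents of $p$ contradicts Theorem 5 of \citet{Shalizi03}. Taking $\Gamma$ to be all other points disproves his Conjecture 1, for any fixed range of interaction. The argument given for that theorem treats the parent states as jointly screening off the past, whereas sufficiency says only that each state screens off its own past cone from its own future cone.

\section{Conclusion}

For time starting at zero, we have a necessary and sufficient condition for a random field on a network to be a field of local causal states. For confluent finite-valued fields, and for all finite-valued fields over a finite horizon, it is the Markov property in mean. The same condition settles the stationary, finitely dependent, finite-alphabet case on networks of bounded degree without dead ends. Within these classes, any stronger structure theorem must assume something more about the observed field. Separation of the states is one such assumption, and $(n-2)/(n-1)$ is the exact threshold above which it guarantees the Markov property along time-like paths. The classification of stationary state fields with unbounded memory remains open.

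\begin{thebibliography}{99}

\bibitem[Blakley(1979)]{Blakley79}
G.~R. Blakley. Safeguarding cryptographic keys. In \emph{Proceedings of the AFIPS National Computer Conference}, volume 48, pages 313--317, 1979.

\bibitem[Borodin et~al.(2010)]{BDF10}
A.~Borodin, P.~Diaconis and J.~Fulman. On adding a list of numbers (and other one-dependent determinantal processes). \emph{Bulletin of the American Mathematical Society}, 47:639--670, 2010.

\bibitem[Crutchfield and Young(1989)]{CY89}
J.~P. Crutchfield and K.~Young. Inferring statistical complexity. \emph{Physical Review Letters}, 63:105--108, 1989.

\bibitem[Goerg and Shalizi(2012)]{GS12}
G.~M. Goerg and C.~R. Shalizi. LICORS: Light cone reconstruction of states for non-parametric forecasting of spatio-temporal systems. arXiv:1206.2398, 2012.

\bibitem[Jaeger(2000)]{Jaeger00}
H.~Jaeger. Observable operator models for discrete stochastic time series. \emph{Neural Computation}, 12:1371--1398, 2000.

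\bibitem[Knight(1975)]{Knight75}
F.~B. Knight. A predictive view of continuous time processes. \emph{Annals of Probability}, 3:573--596, 1975.

\bibitem[Littman et~al.(2002)]{LSS02}
M.~L. Littman, R.~S. Sutton and S.~Singh. Predictive representations of state. In \emph{Advances in Neural Information Processing Systems 14}, 2002.

\bibitem[Rupe and Crutchfield(2018)]{RC18}
A.~Rupe and J.~P. Crutchfield. Local causal states and discrete coherent structures. \emph{Chaos}, 28:075312, 2018. arXiv:1801.00515.

\bibitem[Rupe and Crutchfield(2020)]{RC20}
A.~Rupe and J.~P. Crutchfield. Spacetime autoencoders using local causal states. arXiv:2010.05451, 2020.

\bibitem[Scott and Sokal(2005)]{SS05}
A.~D. Scott and A.~D. Sokal. The repulsive lattice gas, the independent-set polynomial, and the Lov\'asz local lemma. \emph{Journal of Statistical Physics}, 118:1151--1261, 2005.

\bibitem[Shalizi(2003)]{Shalizi03}
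C.~R. Shalizi. Optimal nonlinear prediction of random fields on networks. \emph{Discrete Mathematics and Theoretical Computer Science}, AB(DMCS), 2003. arXiv:math/0305160.

\bibitem[Shalizi and Crutchfield(2001)]{SC01}
C.~R. Shalizi and J.~P. Crutchfield. Computational mechanics: Pattern and prediction, structure and simplicity. \emph{Journal of Statistical Physics}, 104:817--879, 2001.

\bibitem[Shalizi et~al.(2004)]{SSH04}
C.~R. Shalizi, K.~L. Shalizi and R.~Haslinger. Quantifying self-organization with optimal predictors. \emph{Physical Review Letters}, 93:118701, 2004.

\bibitem[Shalizi et~al.(2006)]{SHRKM06}
C.~R. Shalizi, R.~Haslinger, J.-B. Rouquier, K.~L. Klinkner and C.~Moore. Automatic filters for the detection of coherent structure in spatiotemporal systems. \emph{Physical Review E}, 73:036104, 2006.

\bibitem[Shamir(1979)]{Shamir79}
A.~Shamir. How to share a secret. \emph{Communications of the ACM}, 22:612--613, 1979.

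\bibitem[Shearer(1985)]{Shearer85}
J.~B. Shearer. On a problem of Spencer. \emph{Combinatorica}, 5:241--245, 1985.

\bibitem[Travers and Crutchfield(2011)]{TC11}
N.~F. Travers and J.~P. Crutchfield. Equivalence of history and generator $\epsilon$-machines. arXiv:1111.4500, 2011.

\end{thebibliography}

\end{document}
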